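# Which Structural Causal Models Are Solvable by Credal Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If each endogenous variable of a discrete causal model has a single exogenous parent, the data constrain the exogenous probabilities linearly, and one credal network returns the exact bounds of all counterfactual queries. We determine all the causal diagrams that admit such a representation when the structural equations are unknown, with no restriction on the number or arrangement of the confounders. The answer is a reachability test on the diagram. When the test succeeds, we construct the network. When it fails, any system of polynomial inequalities on a cube can be encoded in the counterfactuals of the diagram. There are then strictly positive rational data for which no credal network with linear constraints is exact, and others whose exact bounds cannot be expressed by radicals. For each fixed diagram, comparing a bound with a threshold is in NP in the first case and complete for the existential theory of the reals in the second. The boundary is the same when all experiments are available.

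## 1 Introduction

Data rarely determine the answer to a counterfactual question. What a causal diagram and a distribution provide is a pair of bounds, and computing them exactly has been a goal of causal inference since Balke and Pearl (1994) reduced the instrumental-variable problem to a linear program.

Zaffalon, Antonucci and Cabañas (2020) turned that reduction into a systematic method. They considered *quasi-Markovian* models, in which no endogenous variable has two exogenous parents, and proved that the models compatible with the data form a credal network (Cozman, 2000) specified by linear constraints. One network serves for every query, and it can be built from the diagram alone. They closed by suggesting that the method could extend to more general models.

Later work has approached this question from two sides. Linear or multilinear programs are available for particular classes (Sachs et al., 2023; Shridharan and Iyengar, 2023). For arbitrary diagrams there are polynomial programs (Zhang et al., 2022; Duarte et al., 2024) and inner approximations (Zaffalon et al., 2024). A polynomial formulation does not exclude a linear one, however, and some diagrams with overlapping confounders are linear after a change of variables. The closest result is due to Bellot (2026). He gives necessary and sufficient conditions for exact bounds to be the optimum of one linear program, in diagrams with at most two hidden causes in each confounded component.

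Here we settle the existence of a credal network representation for every acyclic diagram. We define a set of endogenous variables, the *core*, by a reachability rule. A diagram is *centred* if, in each confounded component, the core variables have a common exogenous parent.

- Every centred diagram has an explicit credal network representation.
- In every other diagram the counterfactuals can encode arbitrary polynomial systems. This rules out an exact credal network or linear program of any size, without any complexity assumption.
- The exact bounds of every fixed diagram that is not centred are $\exists\mathbb R$-complete.

Independent latent causes are known to produce nonconvex sets in particular diagrams (Branciard et al., 2012). Causal bounds are known to be NP-hard when the model is part of the input (Zaffalon et al., 2024), and satisfiability of polynomial causal formulas is $\exists\mathbb R$-complete (Mossé et al., 2024). Our negative results hold for each single diagram outside the centred class, with one probability table as data and an expectation as query. The main tool is a commitment scheme that lets a fully observed variable carry information that is invisible in the data but readable by a counterfactual query.

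Section 2 fixes the setting. Section 3 defines centred diagrams and builds their networks, and Section 4 treats the remaining diagrams. The dichotomy and its consequences are in Section 5, conclusions in Section 6, and proofs in Appendix A.

## 2 Background Material

### 2.1 Credal Networks

A variable $X$ takes values in a finite set $\Omega_X$. A *credal set* $K(X)$ is here a set of probability mass functions (PMFs) defined by finitely many linear constraints, that is, a polytope. Without this requirement a single node could represent any set of distributions.

A *credal network* (CN) assigns a credal set to each node of a directed acyclic graph and each configuration of its parents. It stands for the Bayesian networks obtained by choosing one PMF from each of these sets. The joint PMF is multilinear in the choices, which has two consequences:

- The convex hull of the joint PMFs of a CN is a polytope.
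- If the constraints are rational, so are the lower and upper expectations of every rational-valued function.

### 2.2 Structural Causal Models

A *causal diagram* $\mathcal G$ is a directed acyclic graph over endogenous variables $\boldsymbol X$ and exogenous variables $\boldsymbol U$ (Pearl, 2009). Exogenous variables have no parents, and each endogenous variable has at least one exogenous parent. We write $\mathrm{Pa}(X)$ for the endogenous parents of $X$, $\mathrm{Ex}(X)$ for its exogenous parents, and $\mathrm{Ch}(U)$ for the children of $U$. We call $X$ a *baseline* variable if $\mathrm{Pa}(X)=\emptyset$.

Fix the endogenous state spaces. A *model* over $\mathcal G$ consists of a finite state space and a PMF for each $U$, and a structural equation $X=f_X(\mathrm{Pa}(X),\mathrm{Ex}(X))$ for each $X$. The exogenous variables are independent. Neither the equations nor the exogenous state spaces are known, as in Remark 1 of Zaffalon et al. (2020). Infinite exogenous spaces would add nothing (Rosset et al., 2018; Zhang et al., 2022).

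If $\mathrm{Ch}(U')\subseteq\mathrm{Ch}(U)$, then $U'$ can be made a component of $U$. We therefore assume throughout that

$$\mathrm{Ch}(U')\not\subseteq\mathrm{Ch}(U)\qquad\text{whenever }U\ne U'.\tag{1}$$

The *c-components* of $\mathcal G$ are the connected components of $\boldsymbol X$ under the relation of sharing an exogenous parent. The diagram is *quasi-Markovian* if each c-component has one exogenous variable.

### 2.3 Counterfactuals and Causal Bounds

The *response* of $X$ is the random function $R_X:=f_X(\,\cdot\,,\mathrm{Ex}(X))$ from $\Omega_{\mathrm{Pa}(X)}$ to $\Omega_X$. For a baseline variable, $R_X=X$. The *potential outcome* $Y_{\boldsymbol a}$ is the value of $Y$ under $\mathrm{do}(\boldsymbol A=\boldsymbol a)$, and the empty intervention gives the factual value. Every potential outcome is a function of $\boldsymbol R:=(R_X)_{X\in\boldsymbol X}$, and every value $R_X(\pi)$ is a potential outcome.

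A *query* is the expectation of a rational-valued function of finitely many potential outcomes, or equivalently of $\boldsymbol R$.

Given an empirical PMF $\tilde P(\boldsymbol X)$, let $\mathcal K_{\mathcal G,\tilde P}$ be the set of laws of $\boldsymbol R$ in the models that induce $\tilde P$. This set is compact (Lemma 1). We call $\tilde P$ *compatible* if the set is not empty. The *causal bounds* of a query are its minimum and maximum over $\mathcal K_{\mathcal G,\tilde P}$.

We say that $\mathcal G$ is *solvable by credal networks* if, for all endogenous state spaces and every compatible $\tilde P$, there is a CN with the following property: $\boldsymbol R$ is a function of its nodes, and its lower and upper expectations are the causal bounds of every query. The CN may have any graph and any size.

## 3 Coping with Overlapping Confounders

A variable with two exogenous parents makes the compatibility equations nonlinear. Sometimes the nonlinearity can be removed.

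**Example 1 (A confounded instrument).** Consider $Z\to X\to Y$, with $U_1$ a parent of $Z$ and $X$, and $U_2$ a parent of $X$ and $Y$. The randomness left in $U_1$ once $Z$ is known can be moved into $U_2$. We may therefore take $U_1$ to be the factual value of $Z$, whose PMF is known.

A state of $U_2$ is then a pair $(g,r)$, where $g$ maps each value of $U_1$ to a response of $X$, and $r$ is a response of $Y$. For positive $\tilde P$, compatibility reads

$$\sum_{(g,r)\,:\;g(z)(z)=x,\;r(x)=y}P(g,r)=\tilde P(x,y\mid z),$$

which is linear.

### 3.1 The Core of a Diagram

The following definition identifies the variables that cannot be handled like $Z$.

**Definition 1.** An endogenous variable $X$ *exposes* $Y$ if

$$\mathrm{Ex}(X)\cap\mathrm{Ex}(Y)\neq\emptyset\qquad\text{and}\qquad\mathrm{Ex}(Y)\not\subseteq\mathrm{Ex}(X).$$

The *core* $\boldsymbol C$ is the smallest set that contains all non-baseline variables and every variable exposed by one of its members. The diagram is *centred* if each c-component $D$ has an exogenous variable $U$ with $\boldsymbol C\cap D\subseteq\mathrm{Ch}(U)$. Such a $U$ is a *centre* of $D$.

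The condition can be tested in polynomial time. Quasi-Markovian diagrams are centred. So is the diagram of Example 1, whose core is $\{X,Y\}$.

### 3.2 Centred Case

Split $\boldsymbol X\setminus\boldsymbol C$ into *blocks*, its connected components under the relation of sharing an exogenous parent. Blocks contain only baseline variables. Let $\mathrm{Ex}(B)$ be the set of all exogenous parents of a block $B$. We say that $X\in\boldsymbol C$ *reads* $B$ if $\mathrm{Ex}(B)\subseteq\mathrm{Ex}(X)$.

The network has two kinds of root nodes.

- Each block $B$ has a node $V_B$, with the precise PMF $\tilde P(B)$.
- Each c-component $D$ has a node $W_D$. Its states are the tuples $(g_X)_{X\in\boldsymbol C\cap D}$, where $g_X$ maps the values of the blocks read by $X$ to a response of $X$.

The responses are determined by these roots:

$$(R_Y)_{Y\in B}=V_B,\qquad R_X=g_X\big((V_B)_{B\text{ read by }X}\big)\quad\text{for }X\in\boldsymbol C.\tag{2}$$

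Let $X_1,\dots,X_n$ be a topological order. For $\boldsymbol x\in\Omega_{\boldsymbol X}$, with $\mathrm{pa}_i$ the values it gives to $\mathrm{Pa}(X_i)$, put

$$q_{D,k}(\boldsymbol x):=P\big(R_{X_i}(\mathrm{pa}_i)=x_i\text{ for all }i\le k\text{ with }X_i\in D\big).$$

Since the PMFs of the $V_B$ are fixed, this is a linear function of $P(W_D)$. For each $X_k\in D$ and each $\boldsymbol x$ with $\tilde P(x_1,\dots,x_{k-1})>0$, we impose

$$q_{D,k}(\boldsymbol x)=\tilde P(x_k\mid x_1,\dots,x_{k-1})\;q_{D,k-1}(\boldsymbol x).\tag{3}$$

> **Algorithm 1.** Given $\mathcal G$ and a compatible $\tilde P$, return a CN or report that $\mathcal G$ is not centred.
>
> 1. Let $\boldsymbol C$ be the set of non-baseline variables.
> 2. While some $X\in\boldsymbol C$ exposes some $Y\notin\boldsymbol C$, add $Y$ to $\boldsymbol C$.
> 3. If some c-component has no centre, report this and stop.
> 4. For each block $B$, set $P(V_B)\leftarrow\tilde P(B)$.
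> 5. For each c-component $D$, set $K(W_D)\leftarrow\{P(W_D):\text{Equation (3) holds}\}$.
> 6. Return the CN with these roots and the deterministic nodes of Equation (2).

**Theorem 1.** *If $\mathcal G$ is centred and $\tilde P$ is compatible, the laws of $\boldsymbol R$ in the CN returned by Algorithm 1 are exactly the elements of $\mathcal K_{\mathcal G,\tilde P}$.*

The data need not be positive. Equation (3) is the c-component factorization of Tian and Pearl (2002). Replacing exogenous variables by the values they generate is akin to the observational equivalence rules of Evans (2016) and Ansanelli et al. (2025). Here the replacement has to preserve the law of all counterfactuals.

## 4 Beyond Centred Diagrams

We again begin with three variables.

**Example 2 (An irrational bound).** Consider $Y\leftarrow Z\to Y'$, with $U_1$ a parent of $Z$ and $Y$, and $U_2$ a parent of $Z$ and $Y'$. The core contains $Y$ and $Y'$, so there is no centre. Let the variables be binary and $\tilde P$ uniform. Write $\oplus$ for addition modulo two, and let

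$$s:=Y_{Z=0}\oplus Y_{Z=1},\qquad t:=Y'_{Z=0}\oplus Y'_{Z=1}$$

indicate whether $Z$ affects the two outcomes. We seek the upper bound of $P(Z=s=t)$.

The indicators are independent, with means $p$ and $p'$, say. Put $a:=\sqrt{pp'}$. The Cauchy–Schwarz inequality gives $(1-p)(1-p')\le(1-a)^2$, so

$$P(Z=s=t)\le\min\{a^2,\tfrac12\}+\min\{(1-a)^2,\tfrac12\}\le2-\sqrt2.$$

Equality holds for $p=p'=1/\sqrt2$, $Z=st$, $Y=r\oplus Zs$ and $Y'=r'\oplus Zt$, with $r,r'$ independent fair bits. The exact bound is thus $2-\sqrt2$, which no CN with rational constraints can return. Merging $U_1$ and $U_2$ into one unconstrained variable would give the bound $1$.

The example has two ingredients. The query reads two independent quantities that the data do not reveal, and one endogenous variable has access to both.

In a general diagram the first ingredient may seem absent, because the obstruction can lie entirely among baseline variables, whose joint law is observed. The exposure relation supplies it. Suppose that $X$ can pass a hidden message to the query and that $X$ exposes $Y$.

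1. Their common exogenous parent provides two random keys, which $X$ includes in its message.
2. The variable $Y$ publishes its own message, encrypted with the sum of the keys.
3. It also publishes one of the keys, selected by a random bit from an exogenous parent that $X$ lacks.

One key reveals nothing, so the message of $Y$ stays out of the data. But $X$ does not know which key will be selected. If the published key always agrees with the one that $X$ reports, both keys must be functions of $\mathrm{Ex}(Y)$, and so must the decrypted message. The ability to send hidden messages thus spreads through the core.

This device is modelled on two-prover commitments (Ben-Or et al., 1988). The origin of the selecting bit is certified by copying it to several variables, an idea of Fritz (2012). The outcome is a universality theorem in the spirit of Mnëv (1988).

Call $S\subseteq[0,1]^d$ a *polynomial set* if it is defined within the cube by finitely many polynomial equations and weak inequalities with rational coefficients.

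**Theorem 2.** *Let $\mathcal G$ be any diagram that is not centred, and let $S\subseteq[0,1]^d$ be a polynomial set. There are endogenous state spaces, a compatible rational PMF $\tilde P$, a counterfactual event $E$ and queries $Q_1,\dots,Q_d$ such that*

$$\big\{(Q_1(P),\dots,Q_d(P))\;:\;P\in\mathcal K_{\mathcal G,\tilde P},\ P(E)=1\big\}=S.\tag{4}$$

*The event and the queries involve at most $2|\boldsymbol X|+1$ potential outcomes. For fixed $\mathcal G$ and polynomials of degree at most two, the construction takes polynomial time.*

## 5 The Scope of Causal Analysis by Credal Networks

The PMF in Theorem 2 may have zeros. The obstruction survives a perturbation to strictly positive data, which gives the main result.

**Theorem 3.** *For a causal diagram $\mathcal G$, the following are equivalent. In (c)–(e), the endogenous state spaces are arbitrary and $\tilde P$ ranges over the compatible PMFs that are rational and strictly positive.*

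- *(a) $\mathcal G$ is centred.*
- *(b) $\mathcal G$ is solvable by credal networks.*
- *(c) The convex hull of $\mathcal K_{\mathcal G,\tilde P}$ is always a polytope.*
- *(d) The causal bounds of every query are rational.*
- *(e) The causal bounds of every query are expressible by radicals over $\mathbb Q$.*

*If $\mathcal G$ is not centred, the causal bounds for such data include algebraic numbers of arbitrarily large degree.*

The failure of (d) also excludes methods that build a different rational CN or linear program for each query. The failure of (e) excludes general symbolic bounds made of arithmetic operations, roots, minima and maxima of the empirical probabilities.

**Example 3 (Bidirected edges).** Suppose that each confounder has two children, and draw it as an edge $\leftrightarrow$. Consider a c-component with at least two variables, not all baseline. It has a centre exactly when it contains an edge $X\leftrightarrow X'$ such that all its other variables are baseline and lie on only one bidirected edge. Indeed, a variable on one edge is never exposed, while a variable on two is exposed by each of its neighbours.

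The M-graph ($X\to Y$ with $X\leftrightarrow Z\leftrightarrow Y$) is therefore centred. The napkin graph ($W\to Z\to X\to Y$ with $X\leftrightarrow W\leftrightarrow Y$) is not.

The diagram $A\to Y\leftrightarrow X_1\leftrightarrow X_2$ is centred too. Appending $X_2\leftrightarrow X_3$ destroys this property, although $X_1,X_2,X_3$ lie on no directed path to or from $Y$.

The same criterion governs complexity. Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the solvability of polynomial systems over the reals. For fixed $\mathcal G$, the input of $\mathrm{Bound}(\mathcal G)$ consists of state spaces, a rational PMF promised to be compatible, a query and a rational number $\theta$. The PMF and the query function are given as tables. The question is whether the upper causal bound is at least $\theta$.

**Theorem 4.** *If $\mathcal G$ is centred, $\mathrm{Bound}(\mathcal G)$ is in NP. Otherwise it is $\exists\mathbb R$-complete, already when the query is the probability of an event and $\theta=1$.*

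**Remark 1 (Experiments).** Suppose that, besides $\tilde P$, we know the joint PMF of $\boldsymbol X$ under some or all interventions. Theorem 1 still holds if we add the constraints (3) for each experiment, with the intervened variables held fixed and omitted from the order. The negative results hold too. The models we construct have the same interventional PMFs for all points of $S$, so adding these PMFs to the data removes none of those models.

**Remark 2 (Semidefinite constraints).** Scheiderer (2018) proved that, for large enough $k$, the convex hull of the image of $[0,1]^2$ under the monomials of degree at most $k$ is not a linear image of the feasible set of a semidefinite program. This monomial image is a polynomial set. By Equation (4), its convex hull is a linear image of a face of the convex hull of $\mathcal K_{\mathcal G,\tilde P}$. So in every diagram that is not centred, the latter hull has no semidefinite representation for some $\tilde P$.

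## 6 Conclusions

The credal network representation of Zaffalon et al. (2020) extends from quasi-Markovian diagrams to centred ones, and to no others. There is no intermediate case: a diagram either has linear compatibility constraints after a change of variables, or encodes arbitrary polynomial systems. In particular, a c-component in which every variable has an endogenous parent can be handled only if it has a single exogenous variable, after the normalization (1).

The criterion concerns all the queries of a diagram at once, over all finite state spaces. A particular query can still be easy in a diagram that is not centred, as identifiable effects are, so the result does not replace criteria for individual queries. Such a criterion for arbitrary diagrams remains open. We also do not know whether the hardness in Theorem 4 holds for strictly positive data in every diagram that is not centred.

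## Appendix A. Proofs

The first lemma is the argument of Rosset et al. (2018).

**Lemma 1.** *Any $d$ expectations of functions of $\boldsymbol R$ that are realized by a model are also realized by one whose exogenous variables have at most $d+1$ states each. For fixed endogenous state spaces, the set of laws of $\boldsymbol R$ is therefore compact and semialgebraic over $\mathbb Q$.*

*Proof.* The vector of expectations is a convex combination of its conditional versions given $U=u$. By Carathéodory's theorem, $P(U)$ can be replaced by a PMF on $d+1$ states without changing the vector. Do this for each $U$ in turn.

Now take the indicators of the values of $\boldsymbol R$ as the functions. With bounded exogenous spaces there are finitely many choices of equations. The set of laws is thus a finite union of images of a product of simplices under polynomial maps with integer coefficients. ∎

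The PMF of $\boldsymbol X$ is linear in the law of $\boldsymbol R$, so $\mathcal K_{\mathcal G,\tilde P}$ is compact as well.

### Proof of Theorem 1

If $X\in\boldsymbol C$ and $Y\notin\boldsymbol C$, then $X$ does not expose $Y$. So $\mathrm{Ex}(Y)$ is either contained in $\mathrm{Ex}(X)$ or disjoint from it. Two variables outside the core with a common exogenous parent fall in the same case. Hence, for every block $B$, either $X$ reads $B$ or $\mathrm{Ex}(X)\cap\mathrm{Ex}(B)=\emptyset$. The sets $\mathrm{Ex}(B)$ of distinct blocks are disjoint.

*From a model to the network.* Take a model inducing $\tilde P$. The value of a block $B$ is a function of $\mathrm{Ex}(B)$ and has law $\tilde P(B)$. Generate the exogenous variables as follows.

1. For each block $B$ and each value $b$, draw an independent sample $T_{B,b}$ from the law of $\mathrm{Ex}(B)$ given $B=b$. Choose it arbitrarily if $\tilde P(b)=0$.
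2. Independently draw the exogenous variables that lie in no $\mathrm{Ex}(B)$.
3. Independently draw each $V_B\sim\tilde P(B)$, and give $\mathrm{Ex}(B)$ the value $T_{B,V_B}$.

The law of $\boldsymbol U$ is unchanged, and block $B$ takes the value $V_B$. Given the draws of steps 1 and 2, the response of $X\in\boldsymbol C$ is a function $g_X$ of the $V_B$ for the blocks that $X$ reads.

Put $W_D:=(g_X)_{X\in\boldsymbol C\cap D}$. It depends only on the draws of steps 1 and 2 that belong to $D$. So all the $W_D$ and $V_B$ are independent, and Equation (2) holds.

*From the network to a model.* Take any PMFs for the $W_D$. Since $\tilde P$ is compatible, some model induces it. Keep the exogenous variables of that model and its equations for the blocks. Append $W_D$, as an independent component, to a centre of $D$.

Each $X\in\boldsymbol C\cap D$ now has access to $W_D$ and can compute the value of every block that it reads. Define its response by Equation (2). This is a model over $\mathcal G$ with the same law of $\boldsymbol R$ as the network.

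*The constraints.* Responses in different c-components are independent, so

$$P(x_1,\dots,x_k)=\prod_D q_{D,k}(\boldsymbol x).$$

In passing from $k-1$ to $k$, only the factor of the component containing $X_k$ changes. If $P(\boldsymbol X)=\tilde P$, taking ratios gives Equation (3).

Conversely, Equation (3) gives $P(x_1,\dots,x_k)=\tilde P(x_1,\dots,x_k)$ by induction on $k$. When $\tilde P(x_1,\dots,x_{k-1})=0$, both sides vanish by the induction hypothesis. ∎

### Proof of Theorem 2

We need an algebraic lemma and a graphical one.

**Lemma 2.** *For every polynomial set $S\subseteq[0,1]^d$ there are finite sets $\Omega_s,\Omega_t,\Omega_w$, a map $\varphi:\Omega_s\times\Omega_t\to\Omega_w$, a rational PMF $\nu$ on $\Omega_w$ and functions $h_1,\dots,h_d:\Omega_s\to\mathbb Q$ such that*

$$S=\big\{(\mathbb E\,h_1(s),\dots,\mathbb E\,h_d(s))\;:\;s,t\text{ independent},\ \varphi(s,t)\sim\nu\big\}.$$

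*For polynomials of degree at most two, these objects are computable in polynomial time.*

*Proof.* We first write $S$ as the projection, on the first $d$ coordinates, of the solutions in $[0,1]^N$ of equations of the forms

$$x_a=\gamma,\qquad x_a+x_b=x_c,\qquad x_ax_b=x_c,$$

where $\gamma\in[0,1]$ is rational and $a,b,c$ are distinct.

Treat an equation as two inequalities. Scale each inequality $p\ge0$ so that $p=p^+-p^-$, where each of $p^+,p^-$ has nonnegative coefficients with sum at most one. All their monomials, terms and partial sums lie in $[0,1]$, so they can be computed with auxiliary variables. Then require $p^-+z=p^+$ for a new variable $z$. Repeated variables are avoided by making copies through $x+0=x'$.

Let the resulting equations be numbered $1,\dots,m$. We may assume $m\ge1$. Take

$$s=(i,\sigma)\in\{0,\dots,N\}\times\{0,1\},\qquad t=(j,k,\tau)\in\{1,\dots,m\}\times\{0,1,2\}\times\{0,1\}.$$

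Put $\varphi(s,t):=(i,j,\psi)$, with $\psi$ as in the table below and $\psi:=0$ in all unlisted cases. Brackets denote indicators. Under $\nu$, the pair $(i,j)$ is uniform and $\psi$ has the listed conditional law, being zero in the unlisted cases.

| Equation $j$ | $i$ | $\psi$ | Law of $\psi$ given $i,j$ |
|---|---|---|---|
| $x_a=\gamma$ | $a$ | $\sigma$ | mean $\gamma$ |
| sum or product | $0$ | $k$ | uniform |
| sum or product | $a$ | $[k=0,\sigma=0]+[k=1,\tau=1]$ | mean $1/3$ |
| sum or product | $c$ | $[k=0,\sigma=0]+[k=2,\tau=1]$ | mean $1/3$ |
| $x_a+x_b=x_c$ | $b$ | $[k=0,\sigma=1]+[k=1,\tau=1]+[k=2,\tau=0]$ | mean $1/3$ |
| $x_ax_b=x_c$ | $b$ | $[k=1,\tau=1,\sigma=1]+[k=2,\tau=0]$ | mean $1/3$ |

Suppose that $s,t$ are independent and $\varphi(s,t)\sim\nu$. Put $x_i:=P(\sigma=1\mid i)$. The first row gives the constant equations.

For a sum or product, the second row makes $k$ uniform given $j$. With $y_k:=P(\tau=1\mid j,k)$, the next two rows give $y_1=x_a$ and $y_2=x_c$. The last two rows give $x_b+y_1=y_2$ and $y_1x_b=y_2$, respectively. So $(x_1,\dots,x_N)$ solves the system.

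Conversely, a solution determines laws of $s$ and $t$ through these same values, and then $\varphi(s,t)\sim\nu$. Finally, $h_i(s):=(N+1)[s=(i,1)]$ has expectation $x_i$. ∎

Call $\mathrm{Ch}(U)\cap\boldsymbol C$ the *trace* of $U$.

**Lemma 3.** *A c-component with no centre has two exogenous variables whose traces are distinct, maximal under inclusion, and not disjoint.*

*Proof.* If $U$ and $U'$ have a common child $Y\notin\boldsymbol C$, their traces are equal. Otherwise some core variable would be a child of exactly one of them, and it would expose $Y$. Hence two exogenous variables with a common child have equal or intersecting traces.

Suppose that the distinct maximal traces of the component $D$ were pairwise disjoint, and let $F$ be one of them. It is not empty, because a component with no centre meets the core.

Let $U$ have a nonempty trace contained in $F$, and let $U'$ share a child with $U$. The trace of $U'$ meets $F$, so any maximal trace containing it equals $F$. Thus $U'$ also has a nonempty trace contained in $F$. By connectedness this holds for every exogenous variable of $D$. Then $\boldsymbol C\cap D=F$, so $D$ has a centre, a contradiction. ∎

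We now prove the theorem. Take the objects of Lemma 2 and a c-component $D$ with no centre. Let $U_1,U_2$ be given by Lemma 3, with traces $F_1,F_2$, and fix $Z\in F_1\cap F_2$.

Put $C:=\boldsymbol C\cap D$, and let $C_0$ be the set of its baseline variables. By Definition 1, we can order $C$ so that the non-baseline variables come first and each $Y\in C_0$ is exposed by an earlier variable $Y^-$. For $Y\in C_0$, choose

$$U_Y\in\mathrm{Ex}(Y)\cap\mathrm{Ex}(Y^-),\qquad U'_Y\in\mathrm{Ex}(Y)\setminus\mathrm{Ex}(Y^-).$$

**Messages.** Each $X\in C$ has a *message* $m_X$, a bit string of length $\ell_X$ with the following parts:

- a code for an element of $\Omega_s$, if $X\in F_1$;
- a code for an element of $\Omega_t$, if $X\in F_2$;
- two *keys* $\kappa^0_Y,\kappa^1_Y$, each of length $\ell_Y$, for every $Y\in C_0$ with $Y^-=X$.

This defines the lengths recursively, from the last variable of $C$ to the first.

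**State spaces and data.** A state of an endogenous variable $X$ has the following fields:

- a spare bit, so that $|\Omega_X|\ge2$;
- a bit $c_{X,Y}$ for every $Y\in C_0$ with $U'_Y\in\mathrm{Ex}(X)$;
- a string $e_X$ of length $\ell_X$, if $X\in C$;
- a string $o_X$ of length $\ell_X$, if $X\in C_0$;
- an element $w\in\Omega_w$, if $X=Z$.

Under $\tilde P$, the bits $c_{X,Y}$ with the same $Y$ are copies of one fair bit, $w$ has law $\nu$, and the remaining fields are uniform. Apart from the copying, all fields are independent.

This PMF is rational. It is compatible even if $S$ is empty: $U'_Y$ can supply the copied bit, and each other field can be drawn from any exogenous parent of its variable.

**The event and the queries.** For each non-baseline $X\in D$, fix distinct parent configurations $\pi^0_X,\pi^1_X$, and put $X^{(\beta)}:=R_X(\pi^\beta_X)$ for $\beta=0,1$. For baseline $X$, put $X^{(0)}:=X$. A superscript on a field indicates the potential outcome from which it is read.

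In any model, decode the messages along the order of $C$ by

$$m_X:=e_X^{(0)}\oplus e_X^{(1)}\quad(X\in C\setminus C_0),\qquad m_Y:=e_Y\oplus\kappa_Y^0\oplus\kappa_Y^1\quad(Y\in C_0),\tag{5}$$

where the keys are read from $m_{Y^-}$. Let $E$ be the event that all of the following hold.

1. For each $Y\in C_0$, the bits $c^{(0)}_{X,Y}$ with $X\in\mathrm{Ch}(U'_Y)$ have a common value $c_Y$.
2. For each $Y\in C_0$, $o_Y=\kappa_Y^{c_Y}$.
3. The messages of $F_1$ all encode the same $s\in\Omega_s$, and those of $F_2$ all encode the same $t\in\Omega_t$.
4. The factual value of $w$ is $\varphi(s,t)$.

Let $Q_i$ be the expectation of $h_i(s)$, where $s$ is read from $m_Z$ and an invalid code counts as zero. At most $2|D|+1$ potential outcomes are involved.

**The left side of Equation (4) is contained in $S$.** Take a model inducing $\tilde P$ with $P(E)=1$, and delete the exogenous states of probability zero. Conditions 1–4 then hold at every point $\boldsymbol u$ of the product of the exogenous spaces.

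Fix $Y\in C_0$ and $U\ne U'_Y$. By Equation (1), some child $X$ of $U'_Y$ is not a child of $U$. Since $c_Y=c_{X,Y}^{(0)}$ is a function of $\mathrm{Ex}(X)$, it does not depend on $U$. Hence $c_Y$ is a function of $U'_Y$ alone. It takes both values, because it is a field of the baseline variable $Y$ and is fair under $\tilde P$.

We claim that each $m_X$ is a function of $\mathrm{Ex}(X)$. For non-baseline $X$ this follows from Equation (5). Let $Y\in C_0$, and assume the claim for $Y^-$. The keys $\kappa_Y^0,\kappa_Y^1$ then do not depend on $U'_Y$.

For $\beta\in\{0,1\}$, fix a state of $U'_Y$ at which $c_Y=\beta$. Let $\boldsymbol u^\beta$ be $\boldsymbol u$ with its $U'_Y$ coordinate replaced by that state. Condition 2 gives

$$\kappa_Y^\beta(\boldsymbol u)=\kappa_Y^\beta(\boldsymbol u^\beta)=o_Y(\boldsymbol u^\beta).$$

The right side is a function of $\mathrm{Ex}(Y)$, because $Y$ is baseline. The same is true of $e_Y$, and hence of $m_Y$. This proves the claim.

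By condition 3, $s$ can depend on $U$ only if $F_1\subseteq\mathrm{Ch}(U)$, and $t$ only if $F_2\subseteq\mathrm{Ch}(U)$. No $U$ satisfies both inclusions, since $F_1$ and $F_2$ are distinct maximal traces. So $s$ and $t$ are independent. Condition 4 gives $\varphi(s,t)\sim\nu$, and Lemma 2 gives $(Q_1,\dots,Q_d)\in S$.

**Every point of $S$ is attained.** Take independent $s,t$ that realize the point in Lemma 2. Place the following independent components in the exogenous variables:

- $s$ in $U_1$ and $t$ in $U_2$;
- for each $Y\in C_0$, a fair bit $c_Y$ in $U'_Y$ and uniform keys $\kappa_Y^0,\kappa_Y^1$ in $U_Y$;
- for each $X\in C\setminus C_0$, a uniform string $r_X$ of length $\ell_X$ in an exogenous parent of $X$;
- each spare bit, uniform, in an exogenous parent of its variable.

Every $X\in C$ can assemble its message from its exogenous parents, and $Z$ has access to both $s$ and $t$. Define the equations by $c_{X,Y}:=c_Y$, $w:=\varphi(s,t)$, and

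$$e_X:=\begin{cases}r_X\oplus m_X&\text{if }\mathrm{Pa}(X)=\pi_X^1,\\ r_X&\text{otherwise,}\end{cases}\qquad e_Y:=m_Y\oplus\kappa_Y^0\oplus\kappa_Y^1,\qquad o_Y:=\kappa_Y^{c_Y},$$

for $X\in C\setminus C_0$ and $Y\in C_0$. We call this the *planted* model of the point. In it $E$ is certain, and the $Q_i$ have the required values.

It remains to check that the model induces $\tilde P$. Condition on $s$, $t$, the $c_Y$ and the spare bits. The map from the keys to $(e_Y,o_Y)_{Y\in C_0}$ is a bijection. To invert it, go through $C_0$ backwards: $m_Y$ is determined by $s,t$ and the keys of later variables, after which $e_Y$ and $o_Y$ determine both keys of $Y$. These fields are therefore jointly uniform.

Now condition on the keys as well. The map from the strings $r_X$ to the factual fields $e_X$, for $X\in C\setminus C_0$, is a bijection, inverted in topological order. These fields are therefore uniform too, and the model induces $\tilde P$.

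The last step also works when some variables are held fixed. So every planted model satisfies

$$P(\boldsymbol X\setminus\boldsymbol A\mid\mathrm{do}(\boldsymbol A=\boldsymbol a))=\tilde P(\boldsymbol X\setminus\boldsymbol A)\qquad\text{for all }\boldsymbol A,\boldsymbol a.\tag{6}$$

**Size.** For fixed $\mathcal G$, each $\ell_X$ is $O(\log(|\Omega_s||\Omega_t|))$. The state spaces thus have polynomial size. Since the number of potential outcomes is bounded, so do all the tables. ∎

### Proof of Theorem 3

Theorem 1 gives (a)⇒(b). For rational data its constraints are rational, so (a)⇒(d)⇒(e). Two compact sets with the same maxima in all rational directions have the same convex hull, so (b)⇒(c). It remains to refute (c) and (e) when $\mathcal G$ is not centred.

**Positive data.** Apply Theorem 2 to a nonempty set $S$. Perturb a planted model as follows: independently for each $X$, with probability $\varepsilon$, replace $R_X$ by a constant function with a uniformly random value. The result is a model over $\mathcal G$. By Equation (6), it induces

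$$\tilde P_\varepsilon(\boldsymbol x):=\sum_{\boldsymbol A\subseteq\boldsymbol X}\varepsilon^{|\boldsymbol A|}(1-\varepsilon)^{n-|\boldsymbol A|}\,\frac{\tilde P(\boldsymbol x_{\boldsymbol X\setminus\boldsymbol A})}{|\Omega_{\boldsymbol A}|}.$$

This PMF does not depend on the planted point. It is strictly positive for $0<\varepsilon<1$ and rational when $\varepsilon$ is. Write $\mathcal K_\varepsilon:=\mathcal K_{\mathcal G,\tilde P_\varepsilon}$. We use three facts.

- (i) Each planted law is within total variation distance $n\varepsilon$ of $\mathcal K_\varepsilon$, by construction.
- (ii) Every limit of elements of $\mathcal K_\varepsilon$, as $\varepsilon\to0$, lies in $\mathcal K_{\mathcal G,\tilde P}$, by Lemma 1.
- (iii) The family $(\mathcal K_\varepsilon)_\varepsilon$ is semialgebraic over $\mathbb Q$, again by Lemma 1.

By the Tarski–Seidenberg theorem, sets defined from this family by first-order formulas are also semialgebraic over $\mathbb Q$. Moreover, the finite members of a semialgebraic family have bounded cardinality (Bochnak et al., 1998).

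**Failure of (c).** Take $S:=\{(x,x^2):0\le x\le1\}$. Suppose that the convex hull of $\mathcal K_\varepsilon$ is a polytope for every rational $\varepsilon\in(0,1)$. The sets of extreme points form a semialgebraic family, so these polytopes have at most $L$ vertices, for some $L$. The vertices belong to $\mathcal K_\varepsilon$.

List $L$ vertices for each such $\varepsilon$, with repetitions if needed, and take a sequence $\varepsilon\to0$ along which the lists converge. By (ii), the limits $P_1,\dots,P_L$ belong to $\mathcal K_{\mathcal G,\tilde P}$. By (i), every planted law is a convex combination of them. Only those with $P_l(E)=1$ can have positive weight, and $(Q_1,Q_2)$ maps these into $S$.

So $S$ lies in the convex hull of finitely many of its points. This is false for an arc of a parabola.

**Failure of (e), and unbounded degree.** Let $d\ge5$. The polynomial $y^d-y-1$ has Galois group $\mathfrak S_d$ over $\mathbb Q$ (Osada, 1987). Let $\alpha\in(0,1)$ be the reciprocal of its positive root. Then

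$$S:=\{\alpha\}=\{x\in[0,1]:x^d+x^{d-1}=1\}$$

is a polynomial set. For $0<\delta<1$, define

$$b(\delta):=\max_{P\in\mathcal K_{\delta^2}}\big[P(E)+\delta\,Q_1(P)\big],\qquad\rho(\delta):=\frac{b(\delta)-1}{\delta}.$$

For rational $\delta$, the number $b(\delta)$ is an upper causal bound for strictly positive rational data.

We first show that $\rho(\delta)\to\alpha$ as $\delta\to0$. By (i), $b(\delta)\ge1+\delta\alpha-O(\delta^2)$. Maximizers $P_\delta$ therefore satisfy $P_\delta(E)\to1$. By (ii) and Equation (4), $Q_1(P_\delta)\to\alpha$. Since $b(\delta)\le1+\delta Q_1(P_\delta)$, the limit follows.

By (iii), $\rho$ is semialgebraic over $\mathbb Q$, so its graph lies in the zero set of a nonzero rational polynomial. For each irreducible factor, the set of $\delta$ at which that factor vanishes on the graph is semialgebraic. One of these sets contains an interval $(0,\delta_0)$. We obtain an irreducible $H\in\mathbb Q[\delta,y]$, of positive degree in $y$, such that

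$$H(\delta,\rho(\delta))=0\qquad(0<\delta<\delta_0).$$

As $\delta$ does not divide $H$, the polynomial $H(0,y)$ is nonzero. It vanishes at $\alpha$, so $\deg_yH\ge d$.

Let $\Gamma$ be the Galois group of $H$ over $\mathbb Q(\delta)$. We show that $\Gamma$ is not solvable. Extend the $\delta$-adic valuation to the splitting field. The residue field $\Bbbk$ is Galois over $\mathbb Q$, and its group is a quotient of the decomposition subgroup of $\Gamma$.

Separate the roots $y_l$ of $H$ according to whether they lie in the valuation ring $\mathcal O$:

$$H=\lambda\prod_{y_l\in\mathcal O}(y-y_l)\prod_{y_l\notin\mathcal O}(1-y/y_l).$$

Both $H$ and the product of the linear factors have coefficients in $\mathcal O$ and nonzero reduction, so $\lambda$ is a unit. Reducing this identity shows that $H(0,y)$ splits over $\Bbbk$. Hence $\Bbbk$ contains the splitting field of the minimal polynomial of $\alpha$. So $\mathfrak S_d$ is a quotient of a subgroup of $\Gamma$, and $\Gamma$ is not solvable.

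Hilbert's irreducibility theorem states that an irreducible polynomial over $\mathbb Q(z)$ keeps its degree, irreducibility and Galois group at infinitely many positive integer values of $z$ (Serre, 1992, Chapter 3). Apply it with $z=1/\delta$. We obtain a rational $\delta\in(0,\delta_0)$ for which $\rho(\delta)$ has degree at least $d$ and Galois group $\Gamma$.

The same holds for $b(\delta)=1+\delta\rho(\delta)$. This causal bound therefore has degree at least $d$ and is not expressible by radicals. ∎

### Proof of Theorem 4

Let $\mathcal G$ be centred. By Theorem 1 and multilinearity, the upper bound is attained at vertices of the sets $K(W_D)$. Each set is defined by nonnegativity and at most $n|\Omega_{\boldsymbol X}|+1$ equations, with coefficients of polynomial bit length. A vertex thus has polynomial support and entries of polynomial bit length. For fixed $\mathcal G$, each state of $W_D$ is a table of polynomial size.

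The vertices form a certificate. Since the network has a bounded number of roots, Equation (3) and the value of the query can be checked in polynomial time. So the problem is in NP.

For any fixed $\mathcal G$, Lemma 1 lets us preserve the data and the query with at most $|\Omega_{\boldsymbol X}|+2$ states per exogenous variable. The structural equations are then tables of polynomial size. Once these are guessed, the question is a polynomial-size system of equations and inequalities in the exogenous probabilities. The class $\exists\mathbb R$ is closed under such guesses, so it contains $\mathrm{Bound}(\mathcal G)$.

Finally, let $\mathcal G$ not be centred. It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$ (Abrahamsen et al., 2022). After halving the variables, the solutions form a polynomial set $S$ defined in degree at most two.

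Theorem 2 produces a compatible $\tilde P$ and an event $E$ in polynomial time. Since $\mathcal K_{\mathcal G,\tilde P}$ is compact, the upper bound of $P(E)$ is attained. By Equation (4), it equals one exactly when $S\neq\emptyset$. ∎
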